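# A Short Proof of the Uniqueness of Directed Single Linkage for Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Carlsson, Mémoli, Ribeiro and Segarra that directed single linkage is the only hierarchical quasi-clustering method satisfying the directed axioms of value and transformation. We compare two admissible methods with each other, using the cheapest link that leaves a ball of one of their outputs. The comparison takes three inequalities and involves no chains, induction or auxiliary lemma. We also show that neither of its two uses of the axiom of transformation can be dropped.

## 1. Introduction

In an asymmetric network, one node may be close to another while the second is far from the first. Hierarchical quasi-clustering methods (Carlsson et al., 2014) retain this information by returning, at each resolution, a partition of the nodes together with a partial order on its blocks. The central theorem about these methods says that exactly one of them leaves two-node networks unchanged and respects dissimilarity-reducing maps. That method is directed single linkage (DSL); see Theorem 2 of Carlsson et al. (2014), or Theorem 7 of the longer account (Carlsson et al., 2013). The result is the directed counterpart of the characterization of single linkage by Carlsson & Mémoli (2010).

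The original proof bounds an admissible method above and below by the minimum chain cost. The upper bound iterates the strong triangle inequality along a chain. The lower bound rests on a partition lemma, proved by contradiction through a recursively constructed sequence of partitions. Mémoli & Pinto (2020, Section 3) obtain an unweighted analogue, a characterization of transitive closure, with the same two bounds and the same recursion.

We compare two arbitrary admissible methods instead. Their roles are interchangeable, so only one bound is needed. Moreover, the output of one method supplies the partition on which to test the other, so the partition lemma is not needed either. After recalling the outputs (Section 3.1) and the axioms (Section 3.2), we prove existence and uniqueness under the original hypotheses (Section 3.3). We then describe what remains when the axiom of transformation is restricted to injective or to surjective maps (Section 3.4).

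The main theorem is proved entirely in Section 3.3. Proofs of the two side results, Propositions 1 and 3, are in the supplementary material. No proof relies on a cited result.

## 2. Preliminaries

We follow the terminology of Carlsson et al. (2014). A *network* $(X,A_X)$ consists of a finite set $X$ and a dissimilarity function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Neither symmetry nor a triangle inequality is assumed. For $\alpha,\beta>0$, the two-node network $\vec\Delta_2(\alpha,\beta)$ has nodes $p$ and $q$, with dissimilarity $\alpha$ from $p$ to $q$ and $\beta$ from $q$ to $p$.

A map $\phi:X\to Y$ between networks is *dissimilarity reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'\in X$.

A *link* is an ordered pair of nodes. A *chain* from $x$ to $x'$ is a sequence $[x=x_0,\dots,x_l=x']$ with $l\ge1$, in which repetitions are allowed. Its *cost* is $\max_i A_X(x_i,x_{i+1})$.

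## 3. Quasi-clustering methods

### 3.1. Quasi-ultrametrics and quasi-dendrograms

**Definition 1.** A *quasi-ultrametric* on $X$ is a function $\tilde u:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies the strong triangle inequality

$$
\tilde u(x,x'')\le\max\big(\tilde u(x,x'),\,\tilde u(x',x'')\big)\qquad\text{for all }x,x',x''\in X. \tag{1}
$$

A *hierarchical quasi-clustering method* $\tilde{\mathcal H}$ assigns to every network $(X,A_X)$ a quasi-ultrametric $\tilde u_X$ on the same node set. We write $\tilde{\mathcal H}(X,A_X)=(X,\tilde u_X)$.

The axioms and the theorem are stated in these terms. Methods were first defined as returning quasi-dendrograms, and we record why the two descriptions agree.

A *quasi-partition* is a partition of $X$ with a transitive set of directed edges between distinct blocks, no two blocks being joined in both directions. A *quasi-dendrogram* is a family of quasi-partitions indexed by $\delta\ge0$ with the following properties.

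*(D̃1)* At $\delta=0$ the blocks are singletons and there are no edges, and at some $\delta$ there is a single block.

*(D̃2)* Nodes that share a block continue to do so as $\delta$ grows.

*(D̃3)* An edge between the blocks of two nodes persists as $\delta$ grows, until those blocks merge.

*(D̃4)* For each $\delta$, the family is constant on $[\delta,\delta+\epsilon]$ for some $\epsilon>0$.

Write $x\leadsto_\delta x'$ if, at resolution $\delta$, the block of $x$ either equals the block of $x'$ or has an edge to it.

**Proposition 1** (Carlsson et al., 2014, Theorem 1). *The rule*

$$
x\leadsto_\delta x'\iff\tilde u(x,x')\le\delta \tag{2}
$$

*defines a bijection between quasi-dendrograms and quasi-ultrametrics on $X$.*

### 3.2. Admissible methods

A method is *admissible* if it satisfies the following two axioms.

*(Ã1) Directed Axiom of Value.* For all $\alpha,\beta>0$, we have $\tilde{\mathcal H}(\vec\Delta_2(\alpha,\beta))=\vec\Delta_2(\alpha,\beta)$.

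*(Ã2) Directed Axiom of Transformation.* If $\phi:X\to Y$ is dissimilarity reducing, then $\tilde u_Y(\phi(x),\phi(x'))\le\tilde u_X(x,x')$ for all $x,x'\in X$.

### 3.3. Existence and uniqueness: comparing two admissible methods

The DSL method $\tilde{\mathcal H}^*$ outputs the minimum chain cost

$$
\tilde u^*_X(x,x')=\min_{[x=x_0,\dots,x_l=x']}\ \max_i A_X(x_i,x_{i+1}). \tag{3}
$$

The minimum is attained because $A_X$ takes finitely many values. Existence is the usual direct verification, as in Carlsson et al. (2014).

**Proposition 2.** *The function $\tilde u^*_X$ is a quasi-ultrametric, and $\tilde{\mathcal H}^*$ is admissible.*

**Proof.** The chain $[x,x]$ has cost zero, while every chain between distinct nodes has positive cost. Concatenating optimal chains gives (1). In $\vec\Delta_2(\alpha,\beta)$, every chain from one node to the other contains the direct link, which gives (Ã1). A dissimilarity-reducing map sends each chain to a chain of no greater cost, which gives (Ã2). ∎

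We now prove the main theorem.

**Theorem 1** (Carlsson et al., 2014, Theorem 2). *Every hierarchical quasi-clustering method satisfying (Ã1) and (Ã2) equals $\tilde{\mathcal H}^*$.*

**Proof.** Let $\tilde u$ and $\tilde v$ be the outputs of two admissible methods on a network $(X,A_X)$, and fix $x\ne x'$. The ball

$$
B=\{z\in X:\ \tilde u(x,z)<\tilde u(x,x')\}
$$

contains $x$ but not $x'$. Choose $a\in B$ and $b\notin B$ minimizing $A_X(a,b)$, and call this minimum $\alpha$. We claim that

$$
\tilde u(x,x')\ \overset{\text{(i)}}{\le}\ \tilde u(a,b)\ \overset{\text{(ii)}}{\le}\ \alpha\ \overset{\text{(iii)}}{\le}\ \tilde v(x,x'). \tag{4}
$$

(i) Since $b\notin B$, we have $\tilde u(x,x')\le\tilde u(x,b)\le\max(\tilde u(x,a),\tilde u(a,b))$. Since $a\in B$, the first entry of the maximum is below $\tilde u(x,x')$, so the second is not.

(ii) The map $p\mapsto a$, $q\mapsto b$ from $\vec\Delta_2(\alpha,A_X(b,a))$ to $X$ preserves dissimilarities. Apply (Ã1) and (Ã2) for the first method.

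(iii) Let $\beta>0$ be the least dissimilarity from $X\setminus B$ to $B$. The map from $X$ to $\vec\Delta_2(\alpha,\beta)$ sending $B$ to $p$ and $X\setminus B$ to $q$ is dissimilarity reducing, by the choice of $\alpha$ and $\beta$. Apply (Ã1) and (Ã2) for the second method.

Both outputs vanish on the diagonal, so $\tilde u\le\tilde v$. Exchanging the methods gives $\tilde u=\tilde v$. By Proposition 2, one of the two methods may be taken to be $\tilde{\mathcal H}^*$. ∎

Testing a method with maps from and to two-node networks is the idea used by Carlsson et al. (2014), and steps (ii) and (iii) are versions of their two tests. The saving lies in what connects the tests. Their partition lemma and their estimate along chains are both replaced by step (i), a single use of (1) on the nodes $x,a,b$. The partition lemma alone could be shortened by the standard device of taking the nodes reachable from $x$ below a threshold, but that would still leave two separate bounds, each argued through chains. Here chains occur only in the existence statement, which serves to identify the unique method.

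Two ingredients have precedents in the work of Culbertson et al. (2016, Section 3) on symmetric weights. They show that two idempotent, contracting functors with the same image coincide, by proving one inequality and exchanging roles. They also map threshold classes of an ultrametric to a two-point space in their treatment of single linkage. The proof above does not need to establish idempotence or to identify the image of a method. Finally, pairing a minimax chain with the cheapest link across a cut is classical bottleneck duality (Edmonds & Fulkerson, 1970). It motivates the choice of $(a,b)$, but the duality theorem is not used.

**Remark 1 (Symmetric networks).** If $A_X$ is symmetric, then so is $\tilde u^*_X$, and both two-node networks in the proof equal the metric space $\vec\Delta_2(\alpha,\alpha)$. The argument therefore applies unchanged to methods defined only on symmetric networks, or only on finite metric spaces. It gives the characterization of single linkage by Carlsson & Mémoli (2010) without their third axiom, whose redundancy was shown by Carlsson et al. (2016).

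### 3.4. Injective and surjective transformations

The proof of Theorem 1 applies (Ã2) to one injective map, for the first method, and to one surjective map, for the second. Each kind of map therefore yields a bound on its own.

**Proposition 3.** *Let $\tilde{\mathcal H}$ be a method satisfying (Ã1), with outputs $\tilde u_X$.*

*(a) If (Ã2) holds for injective maps, then $\tilde u_X\le\tilde u^*_X$ on every network.*

*(b) If (Ã2) holds for surjective maps, then $\tilde u_X\ge\tilde u^*_X$ on every network.*

*In each case, some method other than DSL satisfies the hypotheses.*

Consequently, every proof of Theorem 1 must apply (Ã2) to a map that is not surjective and to a map that is not injective. Steps (ii) and (iii) do each of these once.

## 4. Conclusion

We proved that DSL is the unique admissible hierarchical quasi-clustering method by comparing two admissible methods across one link. The comparison uses one ball, one instance of the strong triangle inequality and two maps involving two-node networks. The same argument covers symmetric networks and finite metric spaces, and it separates the roles of injective and surjective transformations.

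## A. Supplementary Material

### A.1. Proof of Proposition 1

The relation $\leadsto$ of a quasi-partition is a preorder, that is, it is reflexive and transitive. Conversely, given a preorder, take as blocks the classes of mutually related nodes. Draw an edge from one block to another when some node of the first is related to some node of the second; by transitivity, all such pairs are then related. These two constructions are mutually inverse.

Under this correspondence, (D̃1) says that $\leadsto_0$ is equality and that some $\leadsto_\delta$ is all of $X\times X$. Conditions (D̃2) and (D̃3) together say that $\leadsto_\delta$ grows with $\delta$. Condition (D̃4) says that it is locally constant to the right.

Given such a family, the set $\{\delta\ge0: x\leadsto_\delta x'\}$ is nonempty and upward closed, and it contains its infimum by (D̃4). It therefore equals $[\tilde u(x,x'),\infty)$ for a unique number $\tilde u(x,x')$, which is (2). The function $\tilde u$ vanishes exactly on the diagonal because $\leadsto_0$ is equality. Transitivity at $\delta=\max(\tilde u(x,x'),\tilde u(x',x''))$ gives (1).

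Conversely, for a quasi-ultrametric $\tilde u$, rule (2) defines a growing family of preorders that starts with equality. Since $\tilde u$ takes finitely many values, this family is locally constant to the right and eventually equals $X\times X$. ∎

### A.2. Proof of Proposition 3

In (4), axiom (Ã2) is used for the first method only with the injective map of step (ii), and for the second method only with the surjective map of step (iii). Taking the two methods to be $(\tilde{\mathcal H},\tilde{\mathcal H}^*)$ proves (a). Taking them to be $(\tilde{\mathcal H}^*,\tilde{\mathcal H})$ proves (b).

For the last assertion, fix $\lambda>0$ with $\lambda\neq1$, and put $c_n=1$ for $n\le2$ and $c_n=\lambda$ for $n\ge3$. The quasi-ultrametrics $c_{|X|}\,\tilde u^*_X$ define a method that satisfies (Ã1) and differs from DSL. By Proposition 2, it satisfies (Ã2) for every dissimilarity-reducing map $X\to Y$ with $c_{|Y|}\le c_{|X|}$. If $\lambda=1/2$, this includes all the injective ones, since they have $|X|\le|Y|$. If $\lambda=2$, it includes all the surjective ones, since they have $|X|\ge|Y|$. ∎
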